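# Near-Optimal Rejection Cascades for Two Gaussian Classes Using the Fukunaga-Koontz Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

A rejection cascade applies linear filters to an image chip one at a time and stops when it is ready to decide. Its cost is the expected number of filters. We ask which filters it should use when target and clutter are known Gaussian populations, with arbitrary means and nonsingular covariance matrices, and filter outputs are exact.

We give one ordered bank: at most four Fisher filters, followed by the Fukunaga-Koontz filters taken from both ends of the spectrum. Consider any detector, even one that designs each filter from the previous outputs, and let $\bar N$ be its expected cost. A randomized stopping rule on our bank has no larger false alarm or miss probability, and has expected cost at most

$$2\bar N+C\log^3(\bar N+2).$$

This holds under both classes simultaneously, with an absolute constant $C$. No fixed ordered bank improves the factor 2 in general. The factor becomes 1 when the difference of the covariance matrices is semidefinite.

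We also determine the least expected cost of fully adaptive detection. It equals the value of an explicit one-dimensional stopping problem, up to an additive $C\log^6(\bar N+2)$.

## 1 Introduction

The transform of Fukunaga and Koontz [11] was proposed for selecting and ordering features. Huo et al. [12] studied the selection, motivated by target recognition, where every feature costs a convolution. For Gaussian classes with equal means, and under a plateau condition on the eigenvalues, they identified the Fukunaga-Koontz transform (FKT) as the best reduced-rank classifier. Their experiment also compared it with a method outside their theory, the maximal rejection classifier [8], which spends few filters on easy chips and many on hard ones. This raises the question studied here. If only the average number of filters counts, and the filters may depend on the chip, how much better than the FKT can a detector be?

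For a fixed set of filters and equal means, eigenvector solutions were found by Kadota and Shepp [13] and extended in [7]. For unequal means, Chen and Kortje [3] describe the problem as largely unsolved. One of their proposals, a Fisher filter followed by generalized eigenvectors, is the closest design to ours. Sequential classification with ordered features is treated by Fu [10]. Adaptive filters for Gaussian classes are chosen by greedy criteria in [6, 9]. The classical optimality theory of sequential testing and design [2, 4, 15] assumes that each experiment gives a fresh observation. Here all filters act on one chip, so their outputs are dependent and the supply of information is finite. We know of no earlier nonasymptotic bound comparing the expected cost of an explicit cascade with that of every adaptive one in this setting.

Section 2 describes the filter bank. Section 3 states and proves the two main theorems. Section 4 shows that neither the factor 2 nor early stopping can be removed. Section 5 concludes, and Appendix A contains two lemmas on chi-square variables.

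## 2 Fukunaga-Koontz Transform & a Tuned Filter Bank

Let clutter (class 0) and target (class 1) have distinct Gaussian laws $P_0,P_1$ on $\mathbb R^n$, with positive definite covariance matrices $\Sigma_0,\Sigma_1$. Let $\lambda_i$ and $\theta_i$ be the eigenvalues and orthonormal eigenvectors of

$$(\Sigma_0+\Sigma_1)^{-1/2}\Sigma_1(\Sigma_0+\Sigma_1)^{-1/2}.$$

The FKT filters are $(\Sigma_0+\Sigma_1)^{-1/2}\theta_i$. Standardize their outputs under clutter, and call the resulting vector $x$. Then

$$P_0=\mathcal N(0,I),\qquad P_1=\mathcal N\big(\mu,(I-A)^{-1}\big),\qquad A=\operatorname{diag}(a_i),\quad a_i=2-1/\lambda_i<1.$$

We write $\mu_0=0$ and $\mu_1=\mu$. The log-likelihood ratio is

$$L=\tfrac12|x|^2-\tfrac12(x-\mu)'(I-A)(x-\mu)+\tfrac12\log\det(I-A).\tag{1}$$

Divide the coordinates into a *plus group*, with $a_i\ge0$, and a *minus group*, with $a_i\le0$. Zeros may go to either group. When $\Sigma_1-\Sigma_0$ is semidefinite, we assign them so that one group is empty. List the plus coordinates as $x_1^+,x_2^+,\ldots$, with values $\alpha_1\ge\alpha_2\ge\cdots$ of $a_i$. List the minus coordinates as $x_1^-,x_2^-,\ldots$, with values $\beta_1\ge\beta_2\ge\cdots$ of $-a_i$. Pad both sequences with zeros. The groups are independent under either class, and $L=L^++L^-$.

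The Fisher filters of the two covariance matrices are $\mu$ and $(I-A)\mu$. The *tuned bank* is read in stages:

1. Stage 1 applies the restrictions of $\mu$ to the two groups.
2. Stage 2 applies the restrictions of $(I-A)\mu$ to the two groups.
3. Stage $j\ge3$ reads $x^+_{j-2}$ and $x^-_{j-2}$, when they exist.

A stage costs at most two filters, and at most one if a group is empty. The bank depends only on the two populations.

Our competitors are all *sequential detectors*. Such a detector draws a random seed $\omega$ and observes $y_j=v_j'x$ for $j=1,2,\ldots$. The filter $v_j$ is any measurable function of the history $H_{j-1}=(\omega,y_1,\ldots,y_{j-1})$. At a stopping time $N$ the detector declares target or clutter. Rejection cascades and decision trees with linear splits are special cases.

We write $p_F$ and $p_M$ for the false alarm and miss probabilities, and $\bar N_k=E_kN$ for the cost under class $k$. One procedure *matches* another if neither of its error probabilities is larger. The letter $C$ denotes absolute constants, which may change from line to line.

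## 3 Optimal sequential classifiers

Section 3.1 introduces a one-dimensional benchmark. Section 3.2 states the results, which are proved in Sections 3.3 and 3.4.

### 3.1 An ideal cascade on the transformed data

For independent standard normal variables $Z_j,Z_j'$, put

$$D_j=\tfrac12\big(\alpha_jZ_j^2-\beta_jZ_j'^2\big)+\tfrac12\log\big((1-\alpha_j)(1+\beta_j)\big).$$

By Lemma A.1(i), the law of $L$ under clutter is that of $V+D_1+\cdots+D_n$. Here $V$ is independent of the $D_j$, and

$$E_0e^{tV}=\exp\Big\{-\frac{t(1-t)}2\sum_i\frac{(1-a_i)\mu(i)^2}{1-a_it}\Big\},\qquad 0\le t\le1,$$

where $\mu(i)$ is the $i$th entry of $\mu$. Note that $E_0e^V=E_0e^{D_j}=1$. Define

$$U_j=V+D_1+\cdots+D_j.$$

Under target, give these variables the density $e^{U_n}$ with respect to their clutter law. They remain independent, and the coefficients of the squares in $D_j$ become $\alpha_j/(1-\alpha_j)$ and $\beta_j/(1+\beta_j)$. The scale of $D_j$ under each class is therefore

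$$\sigma_j^0=\max(\alpha_j,\beta_j),\qquad \sigma_j^1=\max\Big(\frac{\alpha_j}{1-\alpha_j},\frac{\beta_j}{1+\beta_j}\Big).$$

Both sequences are nonincreasing.

An *ideal cascade* observes $U_0,U_1,\ldots$, stops at a randomized time $N\le n$, and decides. Its costs are again $\bar N_k=E_kN$. It receives $V$ for free, although $V$ is in general not the output of any filter.

### 3.2 Approximation to the optimal detector

**Theorem 3.1 (Fixed filters).** *For the Gaussian classes of Section 2, every sequential detector with costs $\bar N_0,\bar N_1$ is matched by a randomized stopping rule on the tuned bank whose costs are at most*

$$2\bar N_k+C\log^3(\bar N_k+2),\qquad k=0,1.$$

*If $\Sigma_1-\Sigma_0$ is semidefinite, the factor 2 may be replaced by 1. If the means are equal, the first two stages and the logarithmic term may be omitted.*

The semidefinite case includes a Gaussian target added to independent Gaussian clutter. If the means are also equal, the FKT ordering is exactly optimal among all adaptive designs.

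**Theorem 3.2 (Adaptive filters).** *For the same classes, every sequential detector is matched by an ideal cascade with no larger costs. Conversely, every ideal cascade with costs $\bar N_0,\bar N_1$ is matched by a sequential detector whose costs are at most*

$$\bar N_k+C\log^6(\bar N_k+2),\qquad k=0,1.$$

The constants do not depend on the dimension, means, eigenvalues or error probabilities. The main difficulty is that errors must be matched exactly, however small they are and however close to those of the full quadratic classifier. Estimating $U_j$ with high probability is not enough for this.

### 3.3 Proof of the fixed-filter theorem

There are five steps. We couple any detector with the ideal cascade and then express the excess risk of a stopping rule. Next we estimate $U_j$ from the tuned bank and turn the estimate into a rule. The last step bounds its risk and applies convexity.

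#### 3.3.1 Coupling with the ideal cascade

**Lemma 3.3.** *The history $(H_j)$ of any adaptive choice of filters can be realized, with its true law under both classes, jointly with $(U_j)$. With $\mathcal F_j=\sigma(H_j,U_0,\ldots,U_j)$, the following hold.*

*(a) The increment $D_j$ is independent of $\mathcal F_{j-1}$ under both classes, and $dP_1/dP_0=e^{U_j}$ on $\mathcal F_j$.*

*(b) $H_j$ is generated from $H_{j-1}$ and $U_j$ by a randomization that does not depend on the class.*

*(c) Under clutter, the law of $L$ given $H_j$ in the original model equals the law of $U_j+R_j$ given $H_j$. Here $R_j$ is an independent copy of $\sum_{i>j}D_i$.*

*Proof.* Work under $P_0$. Each filter is fixed once the past is given. By induction, $x$ given $H_j$ is a standard Gaussian on an affine subspace of codimension at most $j$. So $L$ is conditionally a quadratic polynomial in independent standard normals, whose matrix is a compression of $A$.

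By Cauchy interlacing, the $l$th largest positive eigenvalue of this compression is at least $\alpha_{j+l}$. The $l$th largest magnitude of a negative eigenvalue is at least $\beta_{j+l}$. Missing eigenvalues count as zero. Diagonalizing and applying Lemma A.1 gives

$$\operatorname{law}(L\mid H_j)=\pi_j(H_j)*\operatorname{law}(R_j)\tag{2}$$

for a probability law $\pi_j(H_j)$. The characteristic function of $R_j$ has no zeros. Hence $\pi_j$ is unique and measurable in $H_j$, and $\pi_0$ is the law of $V$. Averaging (2) over $y_j$ and cancelling $R_j$ gives

$$E_0[\pi_j(H_j)\mid H_{j-1}]=\pi_{j-1}(H_{j-1})*\operatorname{law}(D_j).\tag{3}$$

Let $\mathcal M_j$ be the joint law of $H_j$ and a draw from $\pi_j(H_j)$. Start with independent $\omega,V,D_1,D_2,\ldots$. If $(H_{j-1},U_{j-1})$ has law $\mathcal M_{j-1}$, then by (3) the pair $(H_{j-1},U_j)$ has the corresponding marginal of $\mathcal M_j$. Using fresh randomness, draw $y_j$ from its $\mathcal M_j$-conditional law given this pair. Then $(H_j,U_j)$ has law $\mathcal M_j$. This way of linking two processes follows Diaconis and Fill [5].

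Define $P_1$ by the density $e^{U_n}$. Properties (a)–(c) follow. The likelihood ratio of $H_j$ is $E_0[e^{U_j}\mid H_j]$. By (2) this equals $E_0[e^L\mid H_j]$, its likelihood ratio in the original model. ∎

By (b), an ideal cascade can simulate any detector, stopping at $\min(N,n)$. This proves the first half of Theorem 3.2.

If $\mu=0$, then $V=0$, and the log-likelihood ratios of the pairs $(x_j^+,x_j^-)$ have the joint law of the $D_j$ under both classes. The ideal cascade can then be run on the FKT outputs. This proves the equal-means assertion of Theorem 3.1.

From now on, apply Lemma 3.3 independently to the two groups of the tuned bank, with one filter per stage in each (a zero filter when none is left). We obtain $(H_j^\pm,U_j^\pm)$. Put $H_j=(H_j^+,H_j^-)$ and $U_j=U_j^++U_j^-$, and let $\mathcal F_j$ be the joint filtration. Let $\ell_j^\pm$ be the log-likelihood ratio of $H_j^\pm$.

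Exchanging the classes and restandardizing $x$ replaces $a_i$ by $-a_i/(1-a_i)$. It swaps the groups and changes the signs of $L$ and $U_j$. It preserves the information in each stage. It also preserves (c), since weighting by $e^{U_j+R_j}$ keeps the two summands independent. Every statement below therefore has a *mirror* statement.

#### 3.3.2 Optimality condition

Fix positive weights $w_0,w_1,c_0,c_1$ with $c_0+c_1=1$. For a rule that stops at stage $\tau$, define

$$\mathrm{Risk}=w_0p_F+w_1p_M+c_0E_0\tau+c_1E_1\tau .$$

Put $Q=c_0P_0+c_1P_1$, $s(u)=\min(w_0,w_1e^u)$ and $c(u)=c_0+c_1e^u$. As in [2], define the value functions by $W_j=s$ for $j\ge n$ and

$$W_j(u)=\min\big\{s(u),\ c(u)+E_0W_{j+1}(u+D_{j+1})\big\}.\tag{4}$$

By induction, $W_j$ is continuous and nondecreasing. The excess losses of declaring target, declaring clutter and continuing are

$$\Gamma_j=w_0-W_j,\qquad \Gamma_j'=w_1e^u-W_j,\qquad \Delta_j=c+E_0W_{j+1}(\cdot+D_{j+1})-W_j .$$

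All three are nonnegative. The function $\Gamma_j$ is nonincreasing, and its zero set is a half-line $[r_j,\infty)$. By the mirror statement, the zero set of $\Gamma_j'$ is $(-\infty,r_j']$. We call $r_j,r_j'$ the *optimal thresholds*.

Outside these half-lines, $\Delta_j=0$. On them, $\Delta_j\le c$, because $W_j=s$, $W_{j+1}\le s$, and $E_0s(u+D_{j+1})\le s(u)$ by Jensen's inequality.

For any bounded stopping time, telescoping gives

$$\mathrm{Risk}-E_0W_0(V)=E_0[\Gamma_\tau(U_\tau);\text{target}]+E_0[\Gamma'_\tau(U_\tau);\text{clutter}]+E_0\sum_{j<\tau}\Delta_j(U_j).\tag{5}$$

In particular, every ideal cascade has risk at least $E_0W_0(V)$. The last term of (5) is at most

$$\sum_jQ(\tau>j,\ U_j\ge r_j)+\sum_jQ(\tau>j,\ U_j\le r_j').\tag{6}$$

#### 3.3.3 Estimating the ideal score

To remove the constants from the increments, put

$$\kappa_j^+=\tfrac12\sum_{i>j}\log(1-\alpha_i),\qquad \kappa_j^-=\tfrac12\sum_{i>j}\log(1+\beta_i),\qquad S_j^\pm=U_j^\pm+\kappa_j^\pm ,$$

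and $\kappa_j=\kappa_j^++\kappa_j^-$.

At stage $j\ge2$, the unread coordinates of a group are those numbered $j-1$ and above. Let $A_j^\pm$ be the part of $A$ on these coordinates. For $k=0,1$, define

$$T_j^{\pm,k}=L^\pm-\tfrac12(x-\mu_k)'A_j^\pm(x-\mu_k).$$

By (1), this depends on the unread coordinates only through one Fisher filter, so it is observable.

Let $e_j^{\pm,k}$ be the orthogonal projection of $x-\mu_k$ onto the span of the unread parts of the group's two Fisher filters. It is observable as well.

**Lemma 3.4.** *Let $(Y,e,\gamma)$ be either $(S_j^+-T_j^{+,k},\,e_j^{+,k},\,\alpha_{j-1})$ or $(T_j^{-,k}-S_j^-,\,e_j^{-,k},\,\beta_{j-1})$. Then $Y\ge0$ almost surely, and*

$$E_0[e^{tY}\mid H_j]\le\frac{\exp(\gamma t|e|^2/2)}{1-\gamma t},\qquad 0\le t<1/\gamma.\tag{7}$$

*Proof.* Consider the plus group. The unread part of $\mu_k$ lies in the span just described. So, given $H_j$, the unread part of $x-\mu_k$ is $e+z$, where $z$ is standard normal on the orthogonal complement of that span.

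Put $f(z)=\frac12(e+z)'A_j^+(e+z)$. The eigenvalues $\alpha_l'$ of the compression of $A_j^+$ to this complement, padded with zeros, satisfy $\alpha_{j+l}\le\alpha_l'\le\alpha_{j+l-2}$. By Lemma 3.3(c), $f(z)$ has the conditional law of $Y+\frac12\sum_{l\ge1}\alpha_{j+l}Z_l^2$, with the $Z_l$ independent of $Y$. Completing the square gives, for $t<1/\gamma$,

$$E_0[e^{tY}\mid H_j]=\prod_{l\ge1}\Big(\frac{1-\alpha_{j+l}t}{1-\alpha_l't}\Big)^{1/2}\exp\max_z\big\{tf(z)-\tfrac12|z|^2\big\}.$$

For every $t\le0$ both factors are at most 1, which forces $Y\ge0$. For $t\ge0$, replace $\alpha_l'$ by $\alpha_{j+l-2}$. The product then telescopes to at most $(1-\gamma t)^{-1}$. Since $f(z)\le\gamma(|e|^2+|z|^2)/2$, the maximum is at most $\gamma t|e|^2/2$.

For the minus group, use $-A_j^-$ in place of $A_j^+$. ∎

Define

$$T_j^+=\max_kT_j^{+,k},\qquad T_j^-=\min_kT_j^{-,k},\qquad \hat U_j=T_j^++T_j^--\kappa_j .$$

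Under $P_0$, the vector $e_j^{\pm,0}$ is standard normal in at most two dimensions. Taking $t=1/(2\gamma)$ in (7) gives $E_0e^{Y/(2\gamma)}\le4$ for $k=0$. If $\gamma=0$, then $Y=0$. Together with the mirror statement, this shows that for each $k$ and each $g>0$,

$$0\le S_j^+-T_j^+\le g\sigma^k_{j-1},\qquad 0\le T_j^--S_j^-\le g\sigma^k_{j-1}\tag{8}$$

outside an event of $P_k$-probability at most $8e^{-g/2}$.

#### 3.3.4 Decision rule

The estimate $T^+$ never exaggerates the evidence for target, but $T^-$ may. Before declaring target we therefore read ahead in the minus group.

Let $j_0$ be a large absolute power of two. For $j\ge j_0$, put $g=g_j=\lceil20\log j\rceil$ and $m=m_j=2g+1$. Given any threshold $r_j\in[-\infty,\infty]$, let $\mathcal E_j$ be the event that

$$T_j^++T_{j+m}^-\ge r_j+\kappa_j,\qquad \min_k|e_{j+m}^{-,k}|^2\le g,\qquad \ell_j^++\ell_{j+m}^-\ge r_j.\tag{9}$$

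Let $\mathcal E_j'$ be the mirror event, for a lower threshold $r_j'$.

A *threshold rule* finds the first index $\nu\ge j_0$ at which $\mathcal E_\nu$ or $\mathcal E_\nu'$ occurs. It stops at stage $\tau=\nu+m_\nu$, and declares target exactly when $\mathcal E_\nu$ occurs. This is a stopping time because $j+m_j$ is increasing.

For $j\ge\max(j_0,n+2)$ we require all upper and lower thresholds to have one common value $r$, as the optimal thresholds do. The two events are then $\{L\ge r\}$ and $\{L\le r\}$, so $\tau$ is bounded.

**Lemma 3.5.** *Fix $k$ and put $h_j=C\sigma_{j-1}^k\log j$. Outside an event of $P_k$-probability at most $Cj^{-10}$, we have $|\hat U_j-U_j|\le h_j$ and*

$$U_j\ge r_j+h_j\ \Longrightarrow\ \mathcal E_j\ \Longrightarrow\ U_j\ge r_j-h_j .$$

*Proof.* Write $\sigma=\sigma_{j-1}^k$ and $i=j+m$. Each bound below fails with probability at most $Cj^{-10}$.

The bound on $\hat U_j$ follows from (8). The difference $S_j^--S_i^-$ is nonnegative and stochastically at most $\sigma\chi_m^2/2$, so it is at most $C\sigma g$. By (8) at stages $j$ and $i$,

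$$|T_j^++T_i^--\kappa_j-U_j|\le C\sigma g.\tag{10}$$

This proves the second implication, and gives the first condition of (9) when $U_j\ge r_j+h_j$.

Both classes have covariance at most $I$ on the minus group. Hence $|e_i^{-,k}|^2$ is stochastically at most $\chi_2^2$ under $P_k$. This gives the second condition.

For the third condition, Lemma 3.4 gives

$$\ell_j^+=\log E_0[e^{U_j^+}\mid H_j]\ge T_j^+-\kappa_j^+.$$

By (10), it suffices to prove

$$\ell_i^-\ge T_i^--\kappa_j^--C\sigma g.\tag{11}$$

If $k=0$, Jensen's inequality and the derivative of (7) at zero give

$$\ell_i^-\ge T_i^{-,0}-\kappa_i^--\beta_{i-1}\big(1+|e_i^{-,0}|^2/2\big).$$

Since $\kappa_i^-\le\kappa_j^-$, (11) follows.

If $k=1$, use $e^{-\ell_i^-}=E_1[e^{-U_i^-}\mid H_i]$. Apply the mirror of (7) with $t=1$ and $\gamma=\beta_{i-1}/(1+\beta_{i-1})$. This gives

$$\ell_i^-\ge T_i^{-,1}-\kappa_i^--\log(1+\beta_{i-1})-\sigma|\tilde e|^2/2,$$

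where $\tilde e$ is standard normal in at most two dimensions under $P_1$. Since $m\ge3$, we have $\kappa_i^-+\log(1+\beta_{i-1})\le\kappa_j^-$. Again (11) follows. ∎

The next lemma has no exceptional event. This is what makes the result uniform in the error probabilities.

**Lemma 3.6.** *Let $r_j$ be the optimal threshold, and put $H^\circ=(H_j^+,H_{j+m}^-)$. On $\mathcal E_j$,*

$$E_0[\Gamma_{j+m}(U_{j+m})\mid H^\circ]\le2m\,c(\ell_j^++\ell_{j+m}^-).$$

*Proof.* Put $i=j+m$, $\xi^+=S_i^+-S_j^+$ and $\xi^-=S_j^--S_i^-$. Define

$$\psi(y)=E_0\Gamma_i(r_j+\kappa_j-\kappa_i+\xi^+-y).$$

This function is continuous, nonnegative and nondecreasing. At $r_j$ it is optimal to declare target, so continuing for $m$ steps is no better. Formally, iterating (4) from $W_j(r_j)=w_0$ gives

$$E_0\psi(\xi^-)\le m\,c(r_j).\tag{12}$$

On $\mathcal E_j$, choose $k$ with $|e_i^{-,k}|^2\le g$, and put $Y=T_i^{-,k}-S_i^-$. Since $S_j^+\ge T_j^+$ and $T_i^{-,k}\ge T_i^-$,

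$$U_i\ge r_j+\kappa_j-\kappa_i+\xi^+-Y.$$

The variable $\xi^+$ is independent of $(H^\circ,Y)$. The conditional expectation in the lemma is therefore at most $E_0[\psi(Y)\mid H^\circ]$.

We claim that

$$P_0(Y>y\mid H^\circ)\le2P_0(\xi^->y),\qquad y\ge0.\tag{13}$$

Put $\gamma=\beta_{i-1}$. If $\gamma=0$, then $Y=0$ and the claim holds. Otherwise $\xi^-/\gamma$ stochastically dominates a gamma variable $G$ with shape $g$ and scale 1, because $m-1=2g$.

For $u\le g-1$, we have $P(G>u)\ge1/2$, which suffices. For $u>g-1$, take $t=(1-1/u)/\gamma$ in (7). Then

$$P_0(Y>\gamma u\mid H^\circ)\le ue^{1-u+g/2}\le ue^{-u}\frac{(g-1)^{g-2}}{(g-1)!}\le e^{-u}\frac{u^{g-1}}{(g-1)!}\le P(G>u).$$

The second inequality follows from Stirling's formula when $j_0$ is large. This proves (13).

Integrating (13) against $d\psi$ gives $E_0[\psi(Y)\mid H^\circ]\le2E_0\psi(\xi^-)$. Now use (12) and the third condition of (9). ∎

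#### 3.3.5 Final argument

Take the threshold rule with the optimal thresholds. We bound the terms of (5).

The event $\{\tau>j\}\cap\mathcal E_j$ is determined by $H^\circ$, whose log-likelihood ratio is $\ell_j^++\ell_{j+m}^-$. It implies $\tau\le j+m_j$. Since $\Gamma\ge0$, Lemma 3.6 gives

$$E_0[\Gamma_\tau(U_\tau);\text{target}]\le\sum_{j\ge j_0}2m_j\,Q(j<\tau\le j+m_j)\le C\,E_Q\log^2\tau .$$

The clutter term is its mirror.

To bound (6), put $M_j=\lceil C\log^3j\rceil$, and take $j_0$ so large that $M_j\le j/2$ for $j\ge j_0$. Condition on $\mathcal F_{j-M_j}$, and apply Lemma A.2 with $i=j-1$ and $d=C\log j$. Then apply Lemma 3.5. We obtain

$$\begin{aligned}P_k(\tau>j,\ U_j\ge r_j)&\le P_k(\tau>j-M_j,\ U_j\ge r_j)\\&\le3P_k(\tau>j-M_j,\ U_j\ge r_j+h_j)+j^{-3}\\&\le3P_k(j-M_j<\tau\le j+m_j)+Cj^{-3}.\end{aligned}$$

The sum over $j\ge j_0$ is at most $CE_k\log^3\tau$. The earlier terms contribute at most $j_0$, and the lower thresholds are handled by the mirror argument. So for every choice of positive weights, some threshold rule satisfies

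$$w_0p_F+w_1p_M+\sum_kc_kE_k[\tau-C\log^3\tau]\le E_0W_0(V).\tag{14}$$

It remains to remove the weights. Consider the vectors

$$\big(p_F,\ p_M,\ E_0[\tau-C\log^3\tau],\ E_1[\tau-C\log^3\tau]\big)$$

of all threshold rules. The statistics compared with thresholds in (9) have no atoms. Indeed, if $A\ne0$, the first coordinate of some group contributes an independent nonconstant quadratic term. If $A=0$, both statistics equal the nonconstant affine function $L$. The vector is therefore a continuous function of finitely many thresholds in $[-\infty,\infty]$. Hence the convex hull $\mathcal K$ of these vectors is compact.

Let $v=(p_F,p_M,\bar N_0,\bar N_1)$ belong to an ideal cascade. By (14), no positive linear functional is smaller at $v$ than its minimum on $\mathcal K$. By compactness, the same holds for nonnegative functionals. The separation theorem gives $v\in\mathcal K+[0,\infty)^4$.

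Thus a random choice among finitely many threshold rules matches the ideal cascade and has $E_k[\tau-C\log^3\tau]\le\bar N_k$. Since $\log^3$ is concave on $[j_0,\infty)$, we get $E_k\tau-C\log^3E_k\tau\le\bar N_k$. It follows that

$$E_k\tau\le\bar N_k+C\log^3(\bar N_k+2),\qquad k=0,1.\tag{15}$$

Every sequential detector is matched by an ideal cascade with no larger costs. A stage of the bank costs at most two filters, or one in the semidefinite case. This proves Theorem 3.1. ∎

### 3.4 Proof of the adaptive-filter theorem

By (15) and the concavity of $\log^6$ on $[j_0,\infty)$, it suffices to simulate an arbitrary threshold rule at expected cost $E_k\tau+CE_k\log^6\tau$. We first show how to advance the bank at about one filter per stage. We then choose the stages at which to examine it.

#### 3.4.1 Advancing the bank

The *state* at stage $j$ consists of the log-likelihood ratio of the coordinates already read, together with the four Fisher outputs restricted to the unread coordinates. It determines the likelihood ratio of $H_j$. The state at stage 2 costs at most four filters.

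Given the state at stage $j$, the state at stage $i>j$ costs at most $i-j+5$ filters. For each of the $i-j$ intervening pairs, measure the first factor of

$$\alpha_l(x_l^+)^2-\beta_l(x_l^-)^2=\big(\sqrt{\alpha_l}\,x_l^++\sqrt{\beta_l}\,x_l^-\big)\big(\sqrt{\alpha_l}\,x_l^+-\sqrt{\beta_l}\,x_l^-\big).\tag{16}$$

The total log-likelihood ratio of these pairs is now a known affine function of $x$, so one filter evaluates it. Four more filters give the restricted Fisher outputs. Fixing one factor of each product is the familiar device for computing an inner product with parity queries.

Having obtained the new state, draw the skipped outputs of the bank from their conditional law given the simulated past and this state. This law is the same for both classes, because the state determines the likelihood ratio. In both the real and the simulated experiment, the unread coordinates depend on the past only through their four Fisher outputs. By induction, the simulated history has the correct law under both classes, even when $i$ is chosen from the simulated past.

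#### 3.4.2 When to look

A *look at index $j$* advances the bank to stage $j+m_j$. It reveals $\hat U_j$ and whether $\nu\le j$. We stop at the first look whose index $\hat\nu$ is at least $\nu$, and return the decision of the simulated rule.

We look at every power of two $J\ge j_0$. Inside $(J,2J)$, we also look at the points of two chains, one for each class. To define the chain for class $k$, subtract $E_kU_j$ from each of $U_j,\hat U_j,r_j,r_j'$, keeping the same letters. Put

$$h(j,i)=C\sigma_{j-1}^k\sqrt{i-j+1}\,\log J,\qquad J\le j\le i<2J,$$

with $C$ large enough that $h(j,j)\ge h_j$. The chain starts at $J$. The successor of $j$ is the first $i\in(j,2J)$, if there is one, such that

$$\hat U_j\ge r_i-3h(j,i)\quad\text{or}\quad\hat U_j\le r_i'+3h(j,i).\tag{17}$$

We cut each chain after $C\log^5J$ points. This bounds the number of looks whichever class is true.

Let $\mathcal G_J$ be the event that the conclusions of Lemma 3.5 and its mirror hold throughout $[J,2J)$, and that $|U_i-U_j|\le h(j,i)$ for all $j\le i$ in this range. By Bernstein's inequality for weighted chi-square sums, $P_k(\mathcal G_J^c)\le CJ^{-3}$. On $\mathcal G_J$, either $\mathcal E_i$ or $\mathcal E_i'$ implies (17). So the uncut chain does not skip $\nu$.

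We show that the cut is rarely reached before $\nu$. Suppose that $\nu\ge J$. Fix a power of two $q\le J$. Count the chain points $i\le\nu$ that arise from the first inequality of (17) and have $q\le i-j<2q$.

Divide $[J,2J)$ into cells of length $q$. Each cell contains at most one such point. Discard the first two cells. For a remaining cell starting at $t$, put

$$b_t=\min_{t\le i<t+q}r_i,\qquad d_t=C\sigma_{t-2q}^k\sqrt q\,\log J.$$

On $\mathcal G_J$, a cell containing a counted point has $U_t\ge b_t-d_t$. A cell lying wholly before $\nu$ has $U_t<b_t+d_t$.

Number the cells consecutively, and let $\iota$ be the first with $U_t\ge b_t+d_t$, or $\infty$ if there is none. Call cell $a$ *marked* if $a\le\iota$ and $U_t\ge b_t-d_t$. It suffices to count the marked cells.

Put $K=\lceil C\log^3J\rceil$. Apply Lemma A.2 to the increments over the $K$ cells preceding cell $a$, with $i=t-2q$. This gives

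$$P_k(a\text{ is marked})\le3P_k(a-K<\iota\le a)+J^{-3}.$$

The same bound holds conditionally on $\mathcal F$ at the start of any cell $a_0\le a-K$. So, from the start of any cell, the conditional expected number of later marked cells is at most $4K+1$.

By Markov's inequality, each further run of $8K+2$ marked cells has conditional probability at most $1/2$. There are therefore at most $C\log^4J$ marked cells, except with probability $J^{-3}$.

Sum over $q$ and over the two inequalities of (17). Outside an event of $P_k$-probability $CJ^{-2}$, at most $C\log^5J$ points of the chain lie at or before $\nu$. Hence

$$P_k(J\le\nu<2J,\ \hat\nu\ne\nu)\le CJ^{-2}.$$

When $J\le\nu<2J$, we always have $\hat\nu\le2J$. Thus $E_k(\hat\nu-\nu)\le\sum_JCJ^{-1}\le C$, where the sum is over powers of two.

There are at most $C\log^6\nu$ looks in all. The number of filters is consequently at most $\hat\nu+m_{\hat\nu}+C\log^6\nu$. Its expectation is at most $E_k\tau+CE_k\log^6\tau$. This proves Theorem 3.2. ∎

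## 4 Two examples

The first example shows that the factor in Theorem 3.1 is sharp.

**Proposition 4.1.** *There are zero-mean Gaussian classes in $\mathbb R^{2p}$ and a detector using $p+1$ filters with the following property. Every stopping rule that matches it, on any fixed ordered bank, has $\bar N_0\ge(2-o(1))p$ as $p\to\infty$.*

*Proof.* Take $A=B/2$, where $B=\operatorname{diag}(I_p,-I_p)$. By (16), $p+1$ filters evaluate $x'Bx$. Its sign is a likelihood ratio test. By the Neyman-Pearson lemma, a matching rule agrees with this test almost surely.

Put $r=\lfloor p^{2/3}\rfloor$. The first $2p-r$ filters of the bank annihilate some subspace $F$ of dimension $r$. Up to a null event, the rule can stop by then only if the quadratic form does not change sign on $x+F$.

Let $v$ be the projection of $Bx$ onto $F$. Then

$$(x+v)'B(x+v)\ge x'Bx+|v|^2,\qquad (x-v)'B(x-v)\le x'Bx-|v|^2 .$$

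Under clutter, $|v|^2$ has the $\chi_r^2$ law, while $x'Bx$ has mean zero and variance $4p$. Both signs therefore occur on $x+F$ with probability tending to one, uniformly in the bank. ∎

The second example shows that Theorem 3.1 depends on early stopping. If the worst-case number of filters is counted, no single bank is within any constant factor of all detectors.

**Proposition 4.2.** *For each $n\ge2$ there are Gaussian classes in $\mathbb R^n$ with the following property. For any $n-1$ fixed filters, some one-filter detector is matched by no rule based on their outputs.*

*Proof.* Take distinct $a_i\in(0,1)$ and $\mu=s\mathbf 1$, with $s$ large. For $0<t<1$, use the Anderson-Bahadur [1] filter $v_t=(I-tA)^{-1}(I-A)\mathbf 1$, and put $z_t=tv_t$. The functions

$$I_0(z)=\tfrac12|z|^2,\qquad I_1(z)=\tfrac12(z-\mathbf 1)'(I-A)(z-\mathbf 1)$$

have gradients $tv_t$ and $-(1-t)v_t$ at $z_t$. The test $v_t'(x-sz_t)>0$ therefore has error at most $e^{-s^2I_k(z_t)}$ under class $k$.

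Fix $n$ distinct values of $t$. By the Cauchy determinant formula, their filters form a basis. Any $n-1$ filters annihilate a unit vector $u$. For one of the chosen $t$, and a suitable sign of $u$, the product $u'v_t$ exceeds a positive constant independent of $u$. So there are $\eta,\delta>0$, independent of $u$ and $s$, with

$$I_0(z_t-\eta u)\le I_0(z_t)-\delta,\qquad I_1(z_t+\eta u)\le I_1(z_t)-\delta .$$

A rule based on the $n-1$ outputs behaves identically on the unit balls centered at $s(z_t-\eta u)$ and $s(z_t+\eta u)$. One of its two decisions has average probability at least $1/2$ on both balls. Its error under some class $k$ is then at least $\exp\{-s^2I_k(z_t)+\delta s^2-O(s)\}$. For large $s$, this exceeds the error of the one-filter test. ∎

## 5 Conclusion

For two known Gaussian classes, the sequential design of linear filters reduces, up to a polylogarithmic number of filters, to a stopping problem for one real score. The FKT ordering, preceded by four Fisher filters, realizes that benchmark within a factor of two and a polylogarithmic term at every operating point. Only the stopping rule changes with the requirements, and no plateau condition is needed.

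The cost counts filter evaluations only. It excludes the work of computing thresholds and of forming data-dependent filters, so Theorem 3.1 is the relevant statement for a stored bank of convolution filters. The constants in our proofs are large, and we do not claim that the powers of the logarithm are optimal. Whether the additive term in Theorem 3.1 can be made constant remains open.

## A Chi-Square Variables: Factors and Shifts

The first lemma is classical. Part (i) splits off a noncentral chi-square variable with zero degrees of freedom [14]. Part (ii) is the self-decomposability of the gamma law.

**Lemma A.1.** *Let $Z$ be standard normal. Each of the following has the law of $aZ^2/2$ plus an independent random variable:*

*(i) $aZ^2/2+dZ$, for any real $a,d$;*

*(ii) $a'Z^2/2$, whenever $a$ lies between $0$ and $a'$.*

*Proof.* Divide the moment generating function by $(1-at)^{-1/2}$.

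In (i), the quotient is $\exp\{d^2t^2/(2(1-at))\}$. If $a=0$, this belongs to a normal law. Otherwise it belongs to a shifted compound Poisson law, with rate $d^2/(2a^2)$ and jumps equal to $a$ times a standard exponential variable.

In (ii), the case $a=0$ is trivial, and by symmetry we may assume $0<a\le a'$. The quotient is

$$\Big(\frac{1-at}{1-a't}\Big)^{1/2}=\exp\int_0^\infty(e^{ty}-1)\frac{e^{-y/a'}-e^{-y/a}}{2y}\,dy,$$

which again belongs to a compound Poisson law. ∎

**Lemma A.2.** *Let $J\ge2$, $d\ge1$ and $M\ge Cd^2\log J$. Let $\xi$ be a sum of distinct increments $D_l$, at least $M$ of which have $l\le i$. Then for all $u$ and $k=0,1$,*

$$P_k(\xi\ge u)\le3P_k(\xi\ge u+d\sigma_i^k)+J^{-3}.$$

*Proof.* By Lemma A.1(ii), $\xi$ has the law of $\pm\sigma_i^kG$ plus an independent variable, where $G$ is gamma with shape $b=M/2$. Outside an event of probability $J^{-3}$, we have $|G-b|\le C'\sqrt{b\log J}$ for an absolute $C'$.

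The logarithmic derivative of the density of $G$ is $(b-1)/y-1$. On this interval, enlarged by $d$ on both sides, its absolute value is at most $1/d$ when $C$ is large. A shift by $\pm d$ therefore changes the density by a factor of at most $e<3$. Condition on the independent summand and integrate. ∎

## References

[1] T. W. Anderson and R. R. Bahadur (1962). Classification into two multivariate normal distributions with different covariance matrices. *Ann. Math. Statist.*, 33, 420–431.

[2] K. J. Arrow, D. Blackwell, and M. A. Girshick (1949). Bayes and minimax solutions of sequential decision problems. *Econometrica*, 17, 213–244.

[3] B. Chen and J. Kortje (2024). Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827.

[4] H. Chernoff (1959). Sequential design of experiments. *Ann. Math. Statist.*, 30, 755–770.

[5] P. Diaconis and J. A. Fill (1990). Strong stationary times via a new form of duality. *Ann. Probab.*, 18, 1483–1522.

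[6] J. M. Duarte-Carvajalino, G. Yu, L. Carin, and G. Sapiro (2013). Task-driven adaptive statistical compressive sensing of Gaussian mixture models. *IEEE Trans. Signal Processing*, 61, 585–600.

[7] A. Dwivedi, S. Wang, and A. Tajer (2022). Discriminant analysis under f-divergence measures. *Entropy*, 24, 188.

[8] M. Elad, Y. Hel-Or, and R. Keshet (2002). Pattern detection using a maximal rejection classifier. *Pattern Recognition Letters*, 23, 1459–1471.

[9] A. Enttsel, M. Rousselot, and V. Corlay (2026). Classification-oriented adaptive sensing via posterior sampling. arXiv:2609.21812.

[10] K. S. Fu (1968). *Sequential Methods in Pattern Recognition and Machine Learning*. Academic Press, New York.

[11] K. Fukunaga and W. Koontz (1970). Application of the Karhunen-Loève expansion to feature selection and ordering. *IEEE Trans. Computers*, 19, 311–318.

[12] X. Huo, M. Elad, A. G. Flesia, B. Muise, R. Stanfill, J. Friedman, B. Popescu, J. Chen, A. Mahalanobis, and D. L. Donoho (2003). Optimal reduced-rank quadratic classifiers using the Fukunaga-Koontz transform, with applications to automated target recognition. *Proc. SPIE*, 5094.

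[13] T. T. Kadota and L. A. Shepp (1967). On the best finite set of linear observables for discriminating two Gaussian signals. *IEEE Trans. Information Theory*, 13, 278–284.

[14] A. F. Siegel (1979). The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity. *Biometrika*, 66, 381–386.

[15] A. Wald and J. Wolfowitz (1948). Optimum character of the sequential probability ratio test. *Ann. Math. Statist.*, 19, 326–339.
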